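\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\boldb}{\boldsymbol{b}}
\newcommand{\boldc}{\boldsymbol{c}}
\newcommand{\boldd}{\boldsymbol{d}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Finite adaptability with two or three recourse values: an elementary proof of tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite adaptability is the variant of two-stage robust optimization in which the recourse is picked from $k$ values fixed in advance. Kedad-Sidhoum, Medvedev, and Meunier showed that, for $k\leq 3$ and uncertainty in the right-hand side only, the problem reduces to linear programs whose number is bounded in terms of the number of vertices of the uncertainty polytope. Their proof goes through six lemmas and uses Fan's generalization of the Borsuk--Ulam theorem. We give a self-contained proof made of two short lemmas, which need only the separation of convex sets by a hyperplane. It treats $k=2$ and $k=3$ together and lowers the bound on the number of linear programs in both cases.
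\end{abstract}

\maketitle

\section{Introduction}

This note is about the \emph{finite adaptability} problem of Bertsimas and Caramanis~\cite{BC} with uncertain right-hand side:
\begin{equation}\label{prob:adapt}
\tag{Adapt$_k(\Omega)$}
\begin{array}{rll}
\displaystyle\min_{\substack{\Omega_1,\dots,\Omega_k \\ \x,\y_1,\ldots,\y_k}} & \boldc^\top \x + {\displaystyle\max_{i \in [k]}\boldd^{\top}\y_i} &\\[3ex]
\text{s.t.} & A\x+B\y_i\leq \boldb(\omega) & \forall i \in [k] \;\; \forall \omega \in \Omega_i\\[1ex]
& \Omega_1\cup\dots\cup\Omega_k=\Omega\, .
\end{array}
\end{equation}
Here $[k]=\{1,\dots,k\}$, the uncertainty set $\Omega\subseteq\bbR^n$ is a polytope, the map $\boldb$ is affine, and $A$, $B$, $\boldc$, $\boldd$ are deterministic. The decision $\x$ and the candidates $\y_1,\dots,\y_k$ are chosen first, and one candidate is used once $\omega$ is known. Some of their coordinates may be required to be integers. Solving the problem means finding optimal $\x,\y_1,\dots,\y_k$, or detecting infeasibility or unboundedness.

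The problem is NP-hard already for $k=2$ and continuous variables~\cite{BC}. Poss, Kurtz, Goerigk, and Henke~\cite{PKGH} classify the complexity of many of its variants. On the positive side, Cardinal, Goaoc, and Wajsbrot~\cite{CGW} give polynomial algorithms when $k$ and all dimensions are fixed. Kedad-Sidhoum, Medvedev, and Meunier~\cite{KMM} leave the dimensions of $\x$ and the $\y_i$ free, and measure the difficulty by the vertex set $V(\Omega)$ and the edge set $E(\Omega)$ of the polytope. Their main results, \cite[Theorems~1.1 and~1.2]{KMM}, state that $3^{|V(\Omega)|}$ linear programs of polynomial size suffice when $k=2$, and that $7^{|V(\Omega)|+|E(\Omega)|}$ suffice when $k=3$. We reprove these two theorems, with smaller bounds.

\begin{theorem}\label{thm:k2}
For $k=2$, solving \eqref{prob:adapt} reduces to solving at most $2^{|V(\Omega)|}$ linear programs of polynomial size. The programs are mixed-integer if some variables are integral.
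\end{theorem}

\begin{theorem}\label{thm:k3}
For $k=3$, solving \eqref{prob:adapt} reduces to solving at most $3^{|V(\Omega)|}\,2^{|E(\Omega)|}$ linear programs of polynomial size. The programs are mixed-integer if some variables are integral.
\end{theorem}

As in~\cite{KMM}, the programs are written from the vertices, edges, and two-dimensional faces of $\Omega$, and the list of vertices counts in the size of the input. Remark~\ref{rem:faces} explains how to get the faces from this list.

The plan of the algorithm is due to~\cite{KMM}: guess how the cover looks on the edges, and let a linear program place up to two points on each edge and one point in certain two-dimensional faces. What we simplify is the proof that such data force a cover of the whole polytope. In~\cite{KMM}, this takes Lemmas~3.2--3.5 and two applications of Fan's theorem~\cite{Fan}, which produce a chord through a given point with both endpoints in the same set. We observe that hyperplanes separating the point from the convex sets locate such a chord directly. This replaces Fan's theorem and the four lemmas by Lemma~\ref{lem:sufficient} below. Moreover, we read the relevant two-dimensional faces from a cyclic sequence of colors, so that no auxiliary convex hulls and no comparison of generic and degenerate positions are needed.

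The converse, Lemma~\ref{lem:necessary}, follows \cite[Lemma~3.6]{KMM}. Where that lemma quotes the theorem of Klee~\cite{Klee} and Berge~\cite{Berge}, we include the classical separation argument for three sets. A covering criterion of the same form as ours, for a cube covered by three cubes, appears in the recent preprint \cite[Section~3.2 and Proposition~A.1]{cubes}, where the common point on a face comes from a Sperner-type count. We claim no novelty for the form of the criterion, and we have not compared our argument with the proof of that proposition. The asymptotic results of~\cite{KMM} are independent of these questions and are not discussed here, nor is its conjecture for $k\geq 4$.

\section{Tractable cases}

Section~\ref{sec:geom} characterizes the triples of closed convex sets that cover $\Omega$. Section~\ref{sec:alg} writes this characterization as linear constraints. If $\Omega$ is a point, then \eqref{prob:adapt} is a single (mixed-integer) linear program, so we assume $\dim\Omega\geq 1$.

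\subsection{Geometric preliminaries}\label{sec:geom}

\subsubsection{Colorings and rainbow faces}

A \emph{coloring} is a map $\lambda\colon V(\Omega)\cup E(\Omega)\to\{1,2,3\}$ such that, for every edge $e=uv$, either $\lambda(e)=\min(\lambda(u),\lambda(v))$, or the three colors $\lambda(u),\lambda(e),\lambda(v)$ are distinct.

To \emph{cut} an edge $e=uv$ is to divide it into three consecutive closed segments
\[
[u,p_e],\qquad [p_e,q_e],\qquad [q_e,v]\, .
\]
These segments are called \emph{pieces} and receive the colors $\lambda(u)$, $\lambda(e)$, $\lambda(v)$, respectively. A piece may be a single point. Once all edges are cut, the pieces around a two-dimensional face form a cyclic sequence. The face is \emph{rainbow} if each of the pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ occurs as the colors of two consecutive pieces. This depends on $\lambda$ only, and not on where the edges are cut. (The polytope $\Omega$ counts as one of its faces.)

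We say that $\lambda$ \emph{certifies} three sets $C_1,C_2,C_3\subseteq\bbR^n$ if
\begin{enumerate}[label=(\alph*)]
\item\label{edges} the edges can be cut so that, for each $i$, all pieces of color $i$ lie in $C_i$, and
\item\label{faces} every rainbow face contains a point of $C_1\cap C_2\cap C_3$.
\end{enumerate}

\begin{example}
Let $\Omega$ be a triangle with vertices colored $1,2,3$, and give each edge the smaller color of its endpoints. The midpoints of the edges determine three corner triangles $C_1,C_2,C_3$. They satisfy~\ref{edges} but leave the center uncovered. Accordingly, $\Omega$ is rainbow and~\ref{faces} fails.
\end{example}

\subsubsection{Covers by three convex sets}

The only result we use is the strict separation theorem: \emph{in a finite-dimensional real affine space, if a non-empty compact convex set and a non-empty closed convex set are disjoint, then they lie in opposite open half-spaces of some hyperplane.} Boundaries and interiors of faces are relative ones.

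\begin{lemma}\label{lem:sufficient}
If three closed convex sets $C_1,C_2,C_3$ are certified by a coloring, then they cover~$\Omega$.
\end{lemma}

\begin{proof}
Suppose not, and let $f$ be a face of smallest dimension containing an uncovered point~$o$. By~\ref{edges}, we have $\dim f\geq 2$. By minimality, the boundary $\partial f$ is covered, so $o$ is interior to $f$. Take $o$ as the origin. By separation, there is for each $i$ a linear form $h_i$ that is positive on $C_i$ (any form will do if $C_i$ is empty). By convexity,
\begin{equation}\label{eq:chord}\tag{$*$}
\text{no segment containing $o$ has both endpoints in the same $C_i$.}
\end{equation}

If $\dim f\geq 3$, then $h_1$ and $h_2$ both vanish on some line through $o$ in the span of $f$. This line misses $C_1$ and $C_2$, so its two points on $\partial f$ lie in $C_3$, contradicting~\eqref{eq:chord}. Hence $f$ is a polygon.

Choose a line through $o$, in the plane of $f$, bounding a closed half-plane on which $h_3\leq 0$. This half-plane meets $\partial f$ in an arc that misses $C_3$, so every piece met along the arc has color $1$ or $2$. The point $o$ lies between the endpoints of the arc, so by~\eqref{eq:chord} the first and the last of these pieces have different colors. Thus two consecutive pieces have colors $1$ and $2$. The same argument with $h_2$ and with $h_1$ gives the other two pairs, so $f$ is rainbow.

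By~\ref{faces}, some point $t\in f$ lies in all three sets. The ray from $t$ through $o$ leaves $f$ at a point $w\in\partial f$, which lies in some $C_i$. The segment $[t,w]$ contradicts~\eqref{eq:chord}.
\end{proof}

\begin{lemma}\label{lem:necessary}
If three closed convex sets $C_1,C_2,C_3$ cover $\Omega$, then they are certified by a coloring.
\end{lemma}

\begin{proof}
Give each vertex $v$ a color $\lambda(v)$ with $v\in C_{\lambda(v)}$, and consider an edge $e=uv$. If $C_{\lambda(u)}$ and $C_{\lambda(v)}$ share a point of $e$, place both $p_e$ and $q_e$ there and set $\lambda(e)=\min(\lambda(u),\lambda(v))$. Otherwise $\lambda(u)\neq\lambda(v)$, and these two sets meet $e$ in disjoint segments $[u,p_e]$ and $[q_e,v]$. The third set contains the gap between them and, being closed, it contains $[p_e,q_e]$. Let $\lambda(e)$ be its index. Then $\lambda$ is a coloring satisfying~\ref{edges}.

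Let $f$ be a rainbow face. The compact convex sets $D_i=C_i\cap f$ cover $f$, and they meet pairwise because consecutive pieces share a point. Suppose that $D_1\cap D_2$ is disjoint from $D_3$, and separate these two sets strictly by a line $\ell$ in the plane of $f$. Each of $D_1$ and $D_2$ has points on both sides of $\ell$, and therefore meets $\ell$. Since $\ell$ misses $D_3$ and $D_1\cap D_2$, the segment $\ell\cap f$ is the disjoint union of the non-empty closed sets $\ell\cap D_1$ and $\ell\cap D_2$. This is impossible, as a segment is connected. Hence~\ref{faces} holds.
\end{proof}

\subsection{Algorithms}\label{sec:alg}

Let $k\in\{2,3\}$. For each edge $e=uv$, with its endpoints in an arbitrary fixed order, introduce real variables $\alpha_e,\beta_e$ and put
\[
p_e=u+\alpha_e(v-u),\qquad q_e=u+\beta_e(v-u)\, .
\]
With each coloring $\lambda$ taking its values in $[k]$, we associate the program
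\begin{equation}\label{prob:lambda}
\tag{$\text{P}_\lambda$}
\begin{array}{rll}
\displaystyle\min_{\substack{\x,\y_1,\ldots,\y_k\\ (\alpha_e),(\beta_e),(t_f)}} & \boldc^\top \x + {\displaystyle\max_{i \in [k]}\boldd^{\top}\y_i} &\\[3ex]
\text{s.t.}
& A\x+B\y_i\leq \boldb(\omega) & \forall i\in[k]\;\;\forall \omega \text{ endpoint of a piece of color } i\\[1ex]
& A\x+B\y_i\leq \boldb(t_f) & \forall i\in[k]\;\;\forall f \text{ rainbow}\\[1ex]
& 0\leq\alpha_e\leq\beta_e\leq 1 & \forall e\in E(\Omega)\\[1ex]
& t_f\in f & \forall f \text{ rainbow}\, ,
\end{array}
\end{equation}
in which $\x$ and the $\y_i$ keep their integrality constraints, if any. When $k=2$, no face is rainbow.

This program is linear. Indeed, $\boldb$ is affine, the maximum is handled by one extra variable, and $t_f\in f$ says that $t_f$ is a convex combination of the vertices of $f$. Its size is polynomial, since there are $3|E(\Omega)|$ pieces and at most $\binom{|V(\Omega)|}{3}$ two-dimensional faces.

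\begin{proof}[Proof of Theorems~\ref{thm:k2} and~\ref{thm:k3}]
Given $\x,\y_1,\dots,\y_k$ satisfying the integrality constraints, consider the closed convex sets
\[
C_i=\{\omega\in\Omega\colon A\x+B\y_i\leq\boldb(\omega)\}\qquad\text{for } i\in[k]\, ,
\]
and put $C_3=\varnothing$ if $k=2$. The vectors $\x,\y_1,\dots,\y_k$ are part of a feasible solution of \eqref{prob:adapt} if and only if the $C_i$ cover $\Omega$. By Lemmas~\ref{lem:sufficient} and~\ref{lem:necessary}, this holds if and only if some coloring $\lambda$ certifies the $C_i$. Such a coloring takes its values in $[k]$, because pieces are non-empty. Now a piece lies in $C_i$ exactly when its endpoints do. So $\lambda$ certifies the $C_i$ if and only if $\x,\y_1,\dots,\y_k$ are part of a feasible solution of \eqref{prob:lambda}.

All these problems have the same objective function. It is therefore enough to solve \eqref{prob:lambda} for every coloring with values in $[k]$ and to keep the best solution. In particular, \eqref{prob:adapt} is infeasible exactly when all these programs are, and unbounded exactly when one of them is. There are $k$ choices of color for each vertex, and then at most $k-1$ for each edge, which gives at most $k^{|V(\Omega)|}(k-1)^{|E(\Omega)|}$ programs.
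\end{proof}

\begin{remark}\label{rem:faces}
Suppose that only the $m=|V(\Omega)|$ vertices are given, and let $S$ be a set of two or three of them. The vertices in the affine hull of $S$ form the vertex set of a face if and only if some affine function vanishes on them and is at least $1$ at all other vertices. This is a linear feasibility problem of polynomial size. Even with these problems counted, the totals stay within the bounds of~\cite{KMM}:
\[
2^m+\binom{m}{2}\leq 3^m\qquad\text{and}\qquad 3^m\,2^{|E(\Omega)|}+\binom{m}{2}+\binom{m}{3}\leq 7^{m+|E(\Omega)|}\, .
\]
\end{remark}

\end{document}
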